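\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information in Tandem G/G/1/1 Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider status updates that cross $n$ bufferless servers in tandem. The interarrival times $Y$ are i.i.d.\ with a finite second moment. The service times $S$ are i.i.d.\ across updates and servers, have a density and finite moments of all orders, and satisfy $\Pr(S<Y)>0$. When every arrival preempts the update in service, we show that the average age is $nE[S]+\kappa\ln n+C+o(1)$ as $n\to\infty$. Here $\kappa=\frac{3\sqrt3}{4\pi}(E[S]-\rho)$, and $\rho$ is an explicit integral that involves only the service distribution. The coefficient $\kappa$ vanishes for exponential service and can have either sign. We then prove a matching converse. The minimum age over all causal policies that neither store nor retransmit updates, including centralized ones, has the same expansion with a possibly smaller constant term. Therefore, always preempting is optimal in this class up to an additive constant that does not depend on $n$. In contrast, if arrivals at busy servers are dropped, the age exceeds $nE[S]$ by at least a constant times $\sqrt n$.
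\end{abstract}

\section{Introduction}
A status update is useful only while it is recent, and in most networks it is relayed several times before anyone can use it. The age of information (AoI), which is the time since the newest delivered update was generated, measures what is lost on the way. For one bufferless server, the age is well understood under general distributions. For long lines of such servers, the sharp results we know of require exponential service times. In this paper, we go beyond exponential service.

The study of AoI in queues starts with \cite{Kaul}, and the M/M/1/1 system is analyzed in \cite{Costa}. Soysal and Ulukus \cite{SU18,SU21} calculate the age of a G/G/1/1 system when an arrival at a busy server is dropped, and when it preempts the service. One of their motivations is that the second stage of a network does not see Poisson arrivals. They observe that dropping can outperform preemption, contrary to the M/M/1/1 case. Recent works show that a single server can gain considerably by preempting selectively \cite{Akar,Li}.

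Another line of research considers networks. For Poisson arrivals and $n$ identical preemptive exponential servers, the age is $E[Y]+nE[S]$ \cite{Yates18,Yates20}. Reference \cite{Nasser} treats arbitrary memoryless networks. It names non-memoryless service as an open direction, and points out that preemption may then be suboptimal. Tandem exponential servers with dropping are studied in \cite{Kam,Sinha}. An additive formula holds for non-Poisson caching networks \cite{Kaswan}, but there the links run on their own clocks, which arrivals do not restart. On the optimization side, \cite{Bedewy} proves that preemption is optimal for exponential service. For new-better-than-used service and links with buffers, it gives a non-preemptive policy that is within $(2n-1)E[S]$ of the optimum on a line, and it reports that preemption can be far from optimal. This gap is of the same order as the age itself.

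In this paper, our goal is to find the age of a long line of G/G/1/1 systems, and the best way to operate it. We assume renewal arrivals with a finite second moment, a common service distribution with a density and finite moments of all orders, and $\Pr(S<Y)>0$. We consider three service models. For {\em dropping}, a short argument shows that the age is at least $nE[S]+c\sqrt n$ with $c>0$. For {\em preemption in service}, we prove that the age is
\begin{align}
nE[S]+\frac{3\sqrt3}{4\pi}\,(E[S]-\rho)\ln n+\text{constant}+o(1),
\label{eq:intro}
\end{align}
where $\rho$ is given in (\ref{eq:rho}). The arrival process affects only the last two terms. Our third model allows {\em every causal policy} that neither stores nor retransmits updates. We prove that the minimum age is again of the form (\ref{eq:intro}), with the same logarithmic term. Thus, the choice between dropping and preemption, which depends on the distributions at one server, has a single answer on long lines. Moreover, the total gain from selective preemption, feedback and coordination stays bounded as the line grows.

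The form of (\ref{eq:intro}) has a simple explanation. Updates move like random walks that merge when they meet. The first update to carry a given piece of news is preempted at server $k$ with a frequency of about $3\sqrt3/(4\pi k)$. Each such preemption replaces a remaining service time of mean about $\rho$ by a new one of mean $E[S]$. The resulting term is far smaller than the $\sqrt n$ fluctuations of the delay, so a diffusion limit alone does not reveal it.

The link between bufferless lines and coalescing particles, and the order $n^{-1/2}$ of the throughput, go back to Mom\v{c}ilovi\'c and Squillante \cite{MS}. From the theory of coalescing walks, we borrow the ideas of bounding the density scale by scale \cite{BG}, and of following the few walks that are left at an intermediate time \cite{NRS}. The constant $\rho$ is the overshoot constant of Siegmund's corrected diffusion approximation \cite{Siegmund}.

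\section{System Model}
Update $i$ is generated at time $A_i=Y_1+\dots+Y_i$ and has to cross servers $1,\dots,n$. Its service time at server $k$ is $S_{i,k}$. The $Y_i$ are copies of $Y>0$, the $S_{i,k}$ are copies of $S>0$, and all of them are independent. Throughout the paper, we assume that
\begin{align}
E[Y^2]<\infty,\qquad S\text{ has a density and finite moments of all orders},\qquad \Pr(S<Y)>0.
\label{eq:assume}
\end{align}
Without the last condition, a preemptive server delivers nothing. We write $m=E[S]$ and $\sigma^2=\text{Var}(S)$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on the distributions of $Y$ and $S$ and on fixed exponents.

Unless it is deleted, update $i$ arrives at server $k$ at time $P_i(k-1)$ and {\em passes} it at time $P_i(k)$, where
\begin{align}
P_i(k)=A_i+S_{i,1}+\dots+S_{i,k}.
\end{align}
We define $P_i(k)$ for deleted updates as well. Almost surely, all these times are distinct. Updates $i<j$ {\em collide} at server $k$ if $P_j(k-1)<P_i(k)$. A server holds at most one update. Hence, updates pass each server in the order of generation, and two updates that pass server $k$ do not collide at any of the servers $1,\dots,k$.

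\subsection{Dropping and preemption in service}
In both disciplines, an idle server admits every arrival. With dropping, denoted by $\text{D}$, an arrival at a busy server is deleted. With preemption in service, denoted by $\text{P}$, the update in service is deleted and the arrival is admitted.

\subsection{General policies}
A policy $\pi$ may delete any update at any time, but it cannot store or retransmit an update. When update $i$ arrives at a busy server $k$, the policy must delete one of the two updates. Right after this decision, or right after the arrival if the server is idle, $S_{i,k}$ is {\em drawn}, that is, revealed. This happens even if update $i$ is not admitted. Decisions may depend on private randomness, on all past and future generation times, and on all service times drawn so far anywhere in the line. Granting this much information only strengthens our converse. For convenience, we append infinitely many preemptive servers after server $n$, whose state the policy ignores.

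Given the history just before a draw, the undrawn service times are i.i.d. We use this through the following form of Doob's optional skipping theorem.

\begin{lemma}
\label{le:skip}
Consider finitely many labels. Suppose that each label is attached to at most one service time, each service time receives at most one label, and labels are attached before the draw, based on the history. Give each unused label an extra independent copy of $S$. Then, the labeled variables are i.i.d.\ copies of $S$.
\end{lemma}
\begin{IEEEproof}
For each label $a$, take a bounded function $f_a\ge0$ with $E[f_a(S)]=1$. The product of the $f_a$, evaluated at the labeled variables drawn so far, is a bounded martingale. Therefore, the product over all labels has mean one, which determines the joint distribution.
\end{IEEEproof}

\subsection{Age and fronts}
The age $\Delta_k(t)$ is $t$ minus the generation time of the newest update that has passed server $k$, and it is $t$ if there is none. The average age and its minimum are
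\begin{align}
\Delta^\pi_k=\limsup_{T\to\infty}\frac1T\int_0^TE[\Delta_k(t)]\,dt,\qquad \Delta_n^*=\inf_\pi\Delta_n^\pi .
\end{align}
For $s\ge0$, let the {\em carrier} $c_s(k)$ be the first update generated after $s$ that passes server $k$. Let the {\em front} $Z_s(k)$ be the time at which it does so, with $Z_s(k)=\infty$ if there is no such update. Passing server $0$ means being generated. For $s<s'$, we have $Z_s(k)\le Z_{s'}(k)$, with equality if and only if no update generated in $(s,s']$ passes server $k$. Thus, fronts that meet stay together. Since $\Delta_k(t)$ is the length of $\{s\in[0,t]:Z_s(k)>t\}$, the area under the age curve is
\begin{align}
\int_0^T\Delta_k(t)\,dt=\int_0^T\big(\min\{Z_s(k),T\}-s\big)\,ds.
\label{eq:area}
\end{align}

\section{Tandem G/G/1/1 with dropping}
With dropping, few updates survive a long line, and the survivors tend to be slow. These two facts give the following bound.

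\begin{theorem}
\label{th:drop}
Consider $n$ tandem G/G/1/1 systems with dropping, where (\ref{eq:assume}) holds. There is a constant $c>0$, independent of $n$, such that $\Delta_n^{\rm D}\ge nE[S]+c\sqrt n$.
\end{theorem}
\begin{IEEEproof}
Consider the updates generated in $[0,T]$ that pass server $k$. Let $\lambda_k$ be the limit superior of their mean number divided by $T$. Condition on the generation times and on the first $k$ servers, and split these updates into consecutive pairs. By Donsker's theorem, there is an $\eta>0$ such that, for large $k$, a pair that passes server $k$ less than $\eta\sqrt k$ apart collides by server $2k$ with probability at least $0.9$. The number of other pairs is at most $\max_{A_i\le T}P_i(k)/(\eta\sqrt k)$, and this maximum has mean at most $T+o(T)$. Hence,
\begin{align}
\lambda_{2k}\le0.55\,\lambda_k+\frac{1}{\eta\sqrt k}.
\end{align}
Since $0.55\sqrt2<1$ and $\lambda_k\le1/E[Y]$ is nonincreasing, we get $\lambda_n\le\lambda$, where $\lambda=C/\sqrt n$.

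Write $Z_s(n)-s=G_s+R_s$, where $s+G_s$ is the generation time of $c_s(n)$ and $R_s$ is its total service time. Both are infinite if there is no carrier. Fix $K\ge1/\lambda$. For $s\le T-2K$, the integrand on the right of (\ref{eq:area}) is at least $\min\{G_s,K\}+\min\{R_s,K\}$. Each delivered update makes $G_s\le u$ on a set of $s$ of length at most $u$. Therefore, the long run average of $\Pr(G_s\le u)$ is at most $\lambda u$, and that of $E[\min\{G_s,K\}]$ is at least $\int_0^{1/\lambda}(1-\lambda u)du=1/(2\lambda)$.

Next, condition on the generation times and on all service times of updates $1,\dots,i-1$. Update $i$ passes server $n$ if and only if, for each $k\le n$, $P_i(k-1)$ exceeds the last time an earlier update passes server $k$. Hence, the event $\{c_s(n)=i\}$ is increasing in $S_{i,1},\dots,S_{i,n}$. Increasing functions of independent variables are nonnegatively correlated \cite{EPW}. Summing over $i$ gives $E[\min\{R_s,K\}]\ge E[\min\{\sum_{k\le n}S_{1,k},K\}]$. Letting $K\to\infty$, we have $\Delta_n^{\rm D}\ge nm+1/(2\lambda)$.
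\end{IEEEproof}

\section{Tandem G/G/1/1 with preemption in service}
In this section, we first write the age in terms of the changes of carrier along a front. We do this for a general policy, since the same expression gives the converse in Section~\ref{sec:general}. Then, we derive the expansion for preemption in service.

\subsection{An exact age expression}
Let $\pi_T$ be the policy that follows $\pi$ up to time $T$, and uses preemption in service at all servers afterwards. We call such policies {\em eventually preemptive}.

\begin{lemma}
\label{le:finite}
Fix $k$. Under $\pi_T$, the index $c_s(k)$ and the time $Z_s(k)$ have finite means for all $s$. The variables $Z_s(k)-s$ with $s\ge T$ are uniformly integrable over all $s$, $T$ and $\pi$. Moreover,
\begin{align}
\Delta_k^\pi=\limsup_{T\to\infty}a_k(T),\qquad a_k(T)=\frac1T\int_0^TE^{\pi_T}[Z_s(k)-s]\,ds.
\label{eq:ak}
\end{align}
\end{lemma}
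\begin{IEEEproof}
By (\ref{eq:assume}), there is a $b$ such that $\Pr(S<b)$, $\Pr(S>b)$ and $\Pr(Y>b)$ are positive. Call update $i$ protected if $S_{i,l}<b$, $Y_j>b$ and $S_{j,l}>b$ for all $l\le k$ and $i<j\le i+k$. Then, $P_j(l-1)>A_i+lb>P_i(l)$ for all $j>i$ and $l\le k$. Hence, a protected update generated after $T$ passes server $k$ by time $A_i+kb$.

Let $s\ge T$ and $i=c_s(0)$. The updates $i,\,i+k+1,\,i+2(k+1),\dots$ are protected independently, with the same positive probability. Thus, $c_s(k)$ has a finite mean. By Wald's equation, $Z_s(k)-A_i$ is at most an integrable variable whose distribution does not depend on $s$, $T$ or $\pi$. Also, $\Pr(A_i-s>u)\le C\sum_{j\ge0}\Pr(Y>u+j)$, which is integrable in $u$ because $E[Y^2]<\infty$. This proves the first two claims for $s\ge T$. The case $s<T$ follows by monotonicity.

Up to time $T$, the age is the same under $\pi$ and $\pi_T$. By (\ref{eq:area}),
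\begin{align}
0\le\int_0^T(Z_s(k)-s)\,ds-\int_0^T\Delta_k(t)\,dt\le\Delta_k(T)\,(Z_T(k)-T).
\end{align}
This gives (\ref{eq:ak}) if $\Delta_k^\pi=\infty$. Otherwise, $\Delta_k(T)^2\le2\int_0^T\Delta_k(t)dt$ shows that $\Delta_k(T)/T\le1$ tends to zero in probability. By uniform integrability, the right hand side has mean $o(T)$.
\end{IEEEproof}

Fix an eventually preemptive policy and a time $s$. The first {\em leader} at server $k$ is $c_s(k-1)$, and we denote its service time there by $\zeta_s(k)$. Suppose a leader $u$ is deleted at server $k$, on arrival or later. The next leader $v$ is the update that preempts it or, if it was not preempted, the next update to arrive at server $k$ after the deletion. We call this a {\em handover} with victim $u$, successor $v$ and slack
\begin{align}
d=P_v(k-1)-P_u(k)\ge-S_{u,k}.
\end{align}
At a preemptive server, $d<0$, and $-d$ is the remaining service time of the victim. The last leader at server $k$ is $c_s(k)$. Since $P_v(k)-P_u(k)=S_{v,k}+d$, we have
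\begin{align}
Z_s(k)-Z_s(k-1)=\zeta_s(k)+\sum_{\text{handovers at }k}(S_{v,k}+d).
\label{eq:step}
\end{align}

Let $k_0$ be a large power of two, which is fixed in Lemma~\ref{le:crude}. Write $d^\pm=\max\{\pm d,0\}$, and let $\sum_{(k,k']}$ denote a sum over the handovers at servers $k+1,\dots,k'$. Define
\begin{align}
W_s(k)=Z_s(k_0)-s+\sum_{(k_0,k]}d^+,\qquad \Gamma_s(k,k')=\sum_{(k,k']}(m-d^-).
\end{align}
Since $d^-\le S_{u,k}$, (\ref{eq:step}) gives $0\le W_s(k)\le Z_s(k)-s$. Whether an update is the first leader or a successor at a server is known before its service time there is drawn. Hence, each service time in (\ref{eq:step}) can be replaced by $m$ in expectation, and for $k\ge k_0$,
\begin{align}
E[Z_s(k)-s]=(k-k_0)m+E[W_s(k)]+E[\Gamma_s(k_0,k)].
\label{eq:exact}
\end{align}
All terms are finite by Lemma~\ref{le:finite}.

\subsection{Age of a long line}
Consider a random walk with steps $S-S'$, where $S'$ is an independent copy of $S$. Let $L$ be its first ascending ladder height, and let $\varphi(t)=E[e^{itS}]$. We define
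\begin{align}
\rho=\frac{E[L^2]}{2E[L]}=-\frac1\pi\int_0^\infty\frac1{t^2}\ln\frac{1-|\varphi(t)|^2}{\sigma^2t^2}\,dt,\qquad \kappa=\frac{3\sqrt3}{4\pi}\,(m-\rho),
\label{eq:rho}
\end{align}
where the integral formula is from \cite[Ch.~X]{Siegmund}. We fix $\gamma=10^{-2}$, $\epsilon=10^{-4}$ and $\delta=\epsilon/2$, with no attempt to optimize them. For an integer $N\ge k_0$, let
\begin{align}
h=N^{1/2-\gamma},\qquad M=\lceil N^{\gamma+\epsilon}\rceil,\qquad w_s(N)=1+\frac1{M+1}\sum_{j=0}^ME[W_{s+jh}(2N)].
\label{eq:grid}
\end{align}
The following estimate is the main step of the paper. It is proved in Section~\ref{sec:cost}.

\begin{proposition}
\label{pr:main}
Assume (\ref{eq:assume}). There are constants $N_1\ge k_0$ and $C_1$ such that, for every eventually preemptive policy, every $s\ge0$, every power of two $N\ge N_1$ and every integer $N'\in(N,2N]$,
\begin{align}
E[\Gamma_s(N,N')]-\kappa\ln(N'/N)\ge-C_1N^{-\delta}w_s(N).
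\label{eq:main}
\end{align}
If servers $N+1,\dots,N'$ are preemptive, the left hand side is also at most $C_1N^{-\delta}w_s(N)$.
\end{proposition}

\begin{theorem}
\label{th:pre}
Consider $n$ tandem G/G/1/1 systems with preemption in service, where (\ref{eq:assume}) holds. There is a constant $C^{\rm P}$, depending only on the distributions of $Y$ and $S$, such that
\begin{align}
\Delta_n^{\rm P}=nE[S]+\kappa\ln n+C^{\rm P}+O(n^{-\delta}).
\end{align}
\end{theorem}
\begin{IEEEproof}
All slacks are negative, so $W_s(k)=Z_s(k_0)-s$, and $w_s(N)\le C$ by Lemma~\ref{le:finite}. Let $N\ge N_1$ be a power of two and $n\ge N$. Apply Proposition~\ref{pr:main} to $(N,2N],(2N,4N],\dots$, with the last window ending at $n$. By (\ref{eq:exact}), uniformly in $s$,
\begin{align}
\big|E[Z_s(n)-Z_s(N)]-(n-N)m-\kappa\ln(n/N)\big|\le CN^{-\delta}.
\end{align}
By Lemma~\ref{le:finite}, $g(n)=\Delta_n^{\rm P}-nm-\kappa\ln n$ is finite and satisfies $|g(n)-g(N)|\le CN^{-\delta}$. Hence, $g$ converges. Taking $N$ to be the largest power of two not exceeding $n$ gives the rate.
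\end{IEEEproof}

The sign of $\kappa$ is governed by an aging property that also appears in \cite{SU18}. Recall that $S$ is new better than used in expectation (NBUE) if $E[S-z\,|\,S>z]\le E[S]$ for all $z\ge0$ with $\Pr(S>z)>0$. It is NWUE if the reverse inequality holds.

\begin{corollary}
\label{co:sign}
Consider the system in Theorem~\ref{th:pre}. If $S$ is NBUE, then $\kappa\ge0$, and if $S$ is NWUE, then $\kappa\le0$. If $S$ is shifted exponential with shift $c_0$, then $\kappa=\frac{3\sqrt3}{4\pi}c_0\approx0.4135\,c_0$.
\end{corollary}

To prove Corollary~\ref{co:sign}, note that $\rho$ is the limiting mean overshoot of the walk over a distant level. Given the past and $S'$, the overshoot at the crossing step is distributed as $S-z$ given $S>z$, for some $z\ge0$. This gives the two signs. For shifted exponential service, the shift cancels in $S-S'$, so that $\rho=m-c_0$.

For exponential service, $\kappa=0$, in agreement with \cite{Yates18}. Other cases follow from (\ref{eq:rho}) and $\int_0^\infty t^{-2}\ln(1+b^2t^2)dt=\pi b$. For a sum of two unit mean exponentials, $m-\rho=1/\sqrt2$. For an equal mixture of exponentials with means $1$ and $3$, $m-\rho=\sqrt{3/2}-2<0$. In the latter case, the age falls below the mean delay of an isolated update by an unbounded amount.

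\section{Tandem G/G/1/1 with general policies}
\label{sec:general}
A policy can change the number of handovers by deleting updates that would not have been preempted. However, it pays for this through the term $W_s$ in (\ref{eq:exact}), with coefficient one. Proposition~\ref{pr:main} shows that only a small fraction of this payment can be recovered far from the source.

\begin{theorem}
\label{th:opt}
Consider $n$ tandem G/G/1/1 systems, where (\ref{eq:assume}) holds, and all policies of Section~II-B. There is a constant $C^*\le C^{\rm P}$, depending only on the distributions of $Y$ and $S$, such that
\begin{align}
\Delta_n^*=nE[S]+\kappa\ln n+C^*+O(n^{-\delta}).
\end{align}
In particular, $\sup_n(\Delta_n^{\rm P}-\Delta_n^*)<\infty$. Moreover, for each large power of two $N$, there is a policy for the first $N$ servers which, followed by preemptive servers, is within $CN^{-\delta}$ of $\Delta_n^*$ for all $n\ge N$.
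\end{theorem}
\begin{IEEEproof}
Increase $N_1$ to a power of two such that the sum of $C_1N^{-\delta}$ over the powers of two $N\ge N_1$ is at most $1/3$. Let $\pi$ be a policy for $n\ge N_1$ servers, and define
\begin{align}
f_k(T)=a_k(T)-km-\kappa\ln k,\qquad \omega(T)=\frac1T\int_0^TE^{\pi_T}[W_s(n)]\,ds<\infty.
\end{align}
Below, $o(1)$ refers to $T\to\infty$. The appended servers are preemptive, so $W_s(k)\le W_s(n)$ for all $k\ge k_0$, with equality for $k\ge n$. For $s\ge T$, we have $E^{\pi_T}[W_s(n)]\le C$ by Lemma~\ref{le:finite}. Hence, for each $N$, the average of $w_s(N)$ over $s\in[0,T]$ is at most $1+\omega(T)+o(1)$.

Lemma~\ref{le:crude} below gives $E[\Gamma_s(k_0,N_1)]\ge-E[W_s(n)]/3-C$. We use this in (\ref{eq:exact}), together with Proposition~\ref{pr:main} on the windows from $N_1$ to $n$, and obtain
\begin{align}
f_n(T)\ge\omega(T)-\tfrac13\omega(T)-\tfrac13\omega(T)-C-o(1)=\tfrac13\omega(T)-C-o(1).
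\label{eq:stable}
\end{align}
Thus, $\Delta_n^\pi\ge nm+\kappa\ln n-C$ for every $\pi$. If $\Delta_n^\pi\le\Delta_n^*+1\le\Delta_n^{\rm P}+1$, then (\ref{eq:stable}) and Theorem~\ref{th:pre} also give $\limsup_T\omega(T)\le C$.

Now let $N\ge N_1$ be a power of two and $k\ge N$. Since $W_s$ is nondecreasing, (\ref{eq:exact}) and Proposition~\ref{pr:main} give
\begin{align}
f_k(T)-f_N(T)&\ge-CN^{-\delta}(1+\omega(T))-o(1), \label{eq:low}\\
f_k(T)-f_N(T)&\le CN^{-\delta}(1+\omega(T))+o(1)\qquad\text{if }n=N. \label{eq:up}
\end{align}
Let $g(k)=\Delta_k^*-km-\kappa\ln k$. First take $n=N$ and a policy within $N^{-\delta}$ of $\Delta_N^*$. By (\ref{eq:up}), its extension by preemptive servers satisfies
\begin{align}
g(k)\le\Delta_k^\pi-km-\kappa\ln k\le g(N)+CN^{-\delta}.
\label{eq:extend}
\end{align}
Next take $n=k$ and a policy within $N^{-\delta}$ of $\Delta_k^*$. Its first $N$ servers follow a policy for $N$ servers, because the other servers can be simulated with private randomness. Hence, $\Delta_N^\pi\ge\Delta_N^*$, and (\ref{eq:low}) gives $g(k)\ge g(N)-CN^{-\delta}$. Therefore, $g$ converges at the stated rate, as in Theorem~\ref{th:pre}. The policy in (\ref{eq:extend}) proves the last claim.
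\end{IEEEproof}

\section{The cost of handovers}
\label{sec:cost}
In this section, we prove Proposition~\ref{pr:main}. The policy is eventually preemptive, $N$ is large, and all bounds are uniform in the policy and in $s$. We call an event {\em negligible} if its probability is $O(N^{-p})$ for every $p$. We use the following standard facts.

\begin{itemize}
\item[F1.] Call a sequence of at most $3N$ service times {\em regular} if every sum of $l$ consecutive terms is within $N^\epsilon\sqrt l$ of $lm$. A centered sum of $l$ i.i.d.\ copies of $S$ has $p$th absolute moment $O(l^{p/2})$. Hence, an i.i.d.\ sequence is regular outside a negligible event. This holds with any positive exponent in place of $\epsilon$.

\item[F2.] The centered partial sums of $2N$ i.i.d.\ copies of $S$ can be coupled with a Brownian motion $B$ of variance $\sigma^2$ so that, outside a negligible event, the sum of $\lfloor t\rfloor$ terms is within $N^{0.3}$ of $B(t)$ for all $t\le2N$. This follows from the Skorokhod embedding, whose stopping times have all moments.

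\item[F3.] Start a walk with steps $S-S'$ at $z>0$, and let $-R$ be its first negative value. Then, $E[R]=\rho+O(1/z)$ as $z\to\infty$, and every moment of $R$ is bounded uniformly in $z$. Indeed, $L$ has a density and all moments \cite{Doney}. Its renewal function is therefore $U(z)=z/E[L]+E[L^2]/(2E[L]^2)+O(1/z)$ \cite{Stone}, and $E[R]=E[L]U(z)-z$. The moment bound is from \cite{Lorden}.

\item[F4.] The supremum of a random walk from $0$, whose steps have mean $-a<0$ and variance $v$, has mean at most $v/(2a)$ \cite{Kingman}.

\item[F5.] Three independent Brownian motions of variance $\sigma^2$, with both initial gaps equal to $y$, avoid each other up to time $t$ with probability at most $C(y/\sqrt t)^3$ \cite{KM,FG}.
\end{itemize}

\subsection{A rough bound}
For a set $\mathcal B$ of updates, let $\chi_N(\mathcal B)$ be the largest size of a subset with no collision at servers $1,\dots,N$. Under any policy, at most $\chi_N(\mathcal B)$ members of $\mathcal B$ pass server $N$.

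\begin{lemma}
\label{le:few}
Fix $\eta\in(0,1/4)$ and condition on the generation times. Let $\mathcal B$ consist of at most $N$ updates generated in an interval of length $\sqrt N$. Then, the event $\chi_N(\mathcal B)>N^\eta$ is negligible, uniformly in $\mathcal B$ and in the generation times.
\end{lemma}
\begin{IEEEproof}
By F1, outside a negligible event, all $P_i(k)-km$ with $i\in\mathcal B$ and $k\le N$ lie in a fixed interval of length $b=3N^{1/2+\eta/4}$. Fix a subset of size $q=\lceil N^\eta\rceil$, and cut the servers into $\lfloor N/l\rfloor$ stretches of length $l=\lceil b^2/(q-1)^2\rceil$. If the $q$ centered paths lie in the interval at the start of a stretch, two of them, $i<j$, are within $\sqrt l$ of each other. By the central limit theorem, $P_j<P_i$ at the end of the stretch with conditional probability bounded away from zero. This forces a collision. Hence, the subset stays in the interval without a collision with probability at most $\exp(-N^{3\eta/2}/C)$. There are at most $N^q=\exp(O(N^\eta\ln N))$ subsets.
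\end{IEEEproof}

Next, with $S_u$ and $S_v$ denoting the service times of the victim and the successor at the server of the handover, define
\begin{align}
H_s(k)=\sum_{(k_0,k]}(m+S_u+S_v),\qquad V_s(k)=W_s(k)+H_s(k).
\end{align}
Both are nondecreasing in $k$. From $d^-\le S_u$ and (\ref{eq:step}), we have, for $k_0\le k\le k'$,
\begin{align}
|\Gamma_s(k,k')|\le H_s(k')-H_s(k),\qquad \Big|Z_s(k)-s-\sum_{k_0<l\le k}\zeta_s(l)\Big|\le V_s(k).
\label{eq:V}
\end{align}
For $k<k_0$, we have $0\le Z_s(k)-s\le V_s(k_0)$. By Lemma~\ref{le:skip}, the $\zeta_s(l)$ are i.i.d.\ copies of $S$.

\begin{lemma}
\label{le:crude}
Let $k_0$ be a large enough power of two. For every power of two $N\ge k_0$, there is a variable $\Xi\ge0$ with $E[\Xi]\le CN^{-\delta}$ such that
\begin{align}
H_s(2N)-H_s(N)\le N^{3\epsilon}+N^{-1/3}V_s(2N)+\Xi.
\label{eq:crude1}
\end{align}
Moreover,
\begin{align}
E[|\Gamma_s(k_0,N)|]\le E[H_s(N)]\le\tfrac13E[W_s(N)]+CN^{3\epsilon}.
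\label{eq:crude2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Renumber the updates generated after $s$ as $0,1,2,\dots$, and let $J=c_s(2N)$. Group them into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ of size $\lceil\sqrt N\rceil$, and set
\begin{align}
\xi_b=\chi_N(\mathcal B_b)\,\big(m+2\max\{S_{i,k}:i\in\mathcal B_b,\ k\le2N\}\big).
\end{align}
The $\xi_b$ are i.i.d. The number of intervals of length $\sqrt N$ needed to cover the generation times of a block has a bounded second moment. Lemma~\ref{le:few} and F1, both with exponent $\epsilon/8$, then give $E[\xi_b^2]\le CN^{\epsilon/2}$. By F4, $\Xi_1=\sup_{r\ge0}\sum_{b\le r}(\xi_b-N^\epsilon)$ has mean at most $CN^{-\epsilon/2}$.

Every victim or successor at servers $N+1,\dots,2N$ has passed server $N$ and has index at most $J$. An update is a victim at most once and a successor at most once. Therefore,
\begin{align}
H_s(2N)-H_s(N)\le\sum_{b\le1+J/\sqrt N}\xi_b\le N^\epsilon\big(1+J/\sqrt N\big)+\Xi_1.
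\label{eq:HJ}
\end{align}

It remains to bound $J$. Let $y=E[Y]$ and $z=N^{1/2+\epsilon}$, and define
\begin{align}
\Xi_2=\sup_{i\ge0}\Big(\frac{iy}2-A_i+A_0\Big)+\sum_{i\ge0}\Big(2Nm-\sum_{k\le2N}S_{i,k}-z-\frac{iy}4\Big)^++\Big(\sum_{k\le2N}\zeta_s(k)-2Nm-z\Big)^+.
\end{align}
The first term has bounded mean by F4. By the moment bound in F1, the other two have total mean at most $CN^{p/2}\sum_{i\ge0}(z+iy/4)^{1-p}$, which is bounded for a large fixed $p$. Hence, $E[\Xi_2]\le C$. By (\ref{eq:V}),
\begin{align}
A_J+\sum_{k\le2N}S_{J,k}=Z_s(2N)\le s+\sum_{k\le2N}\zeta_s(k)+V_s(2N).
\end{align}
Since $A_0>s$, this gives $Jy/4\le V_s(2N)+2z+\Xi_2$. Inserting this in (\ref{eq:HJ}) proves (\ref{eq:crude1}) for all large $N$. None of the constants so far depends on $k_0$.

Choose $k_0$ so large that (\ref{eq:crude1}) holds for $N\ge k_0$, and that the sum of $N^{-1/3}$ over the powers of two $N\ge k_0$ is at most $1/4$. Summing (\ref{eq:crude1}) over the windows below $N$ bounds $H_s(N)$ by $\frac14(W_s(N)+H_s(N))$ plus a variable of mean $O(N^{3\epsilon})$. Rearranging gives (\ref{eq:crude2}).
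\end{IEEEproof}

\subsection{The constant $3\sqrt3/(4\pi)$}
\begin{lemma}
\label{le:BM}
Consider coalescing Brownian motions $X_0,\dots,X_M$ of variance $\sigma^2$ with $X_j(0)=s+jh$, where $h$ and $M$ are as in (\ref{eq:grid}). Let $t_j$ be the time at which $X_{j-1}$ and $X_j$ meet. For $N<N'\le2N$,
\begin{align}
\sum_{j=1}^M\Pr\big(N<t_j\le N',\ t_i<t_j\text{ for }1\le i<j\big)=\frac{3\sqrt3}{4\pi}\ln\frac{N'}N+O(N^{-\gamma}).
\end{align}
\end{lemma}
\begin{IEEEproof}
The $j$th event says that, of the two gaps between the coalescing motions $X_0,X_{j-1},X_j$, the second closes last, at a time in $(N,N']$. Consider three such motions with unit variance and initial gaps $a$ and $b$. A single gap of size $z$ closes at time $t$ with density $t^{-1}p(z/\sqrt t)$, where $p(z)=ze^{-z^2/4}/(2\sqrt\pi)$. Let $\phi$ and $\Psi$ be the standard normal density and complementary cdf.

Until a gap closes, the gaps describe a standard planar Brownian motion in a wedge of angle $\pi/3$. Its killed transition density is an alternating sum of six Gaussian kernels \cite{KM,FG}. Use coordinates along and normal to the side on which the second gap vanishes. Three of the kernels are centered at
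\begin{align}
\Big(\frac{2a+b}{\sqrt6},\frac b{\sqrt2}\Big),\qquad\Big(\frac{b-a}{\sqrt6},\frac{a+b}{\sqrt2}\Big),\qquad\Big(-\frac{a+2b}{\sqrt6},\frac a{\sqrt2}\Big),
\end{align}
with signs $+,-,+$. The other three are their mirror images in the first axis, with opposite signs. The flux of a mirror pair centered at $(y,\pm z/\sqrt2)$ through this side, which is a half-line, is $t^{-1}p(z/\sqrt t)\Psi(-y/\sqrt t)$. The total flux is the density that the second gap closes first, at time $t$. Subtracting it from $t^{-1}p(b/\sqrt t)$, the density that it closes last is $t^{-1}Q(a/\sqrt t,b/\sqrt t)$, where
\begin{align}
Q(a,b)=p(b)\Psi\Big(\frac{2a+b}{\sqrt6}\Big)+p(a+b)\Psi\Big(\frac{a-b}{\sqrt6}\Big)-p(a)\Psi\Big(\frac{a+2b}{\sqrt6}\Big).
\end{align}
This also covers $a=0$, since $Q(0,b)=p(b)$. The sum in the lemma is therefore $\int_N^{N'}t^{-1}\sum_{j=1}^MQ((j-1)b_t,b_t)\,dt$, where $b_t=h/(\sigma\sqrt t)=O(N^{-\gamma})$ and $Mb_t\ge N^\epsilon/C$.

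We have $Q(a,0)=0$, and the first and second derivatives of $Q$ have Gaussian decay in $a$, uniformly in $b\in[0,1]$. Hence, the inner sum equals $\int_0^\infty\partial_bQ(a,0)\,da+O(N^{-\gamma})$. Finally,
\begin{align}
\partial_bQ(a,0)=p'(0)\Psi\Big(\frac{2a}{\sqrt6}\Big)+p'(a)\Psi\Big(\frac a{\sqrt6}\Big)+\frac3{\sqrt6}\,p(a)\phi\Big(\frac a{\sqrt6}\Big).
\end{align}
Integrating the middle term by parts, we get
\begin{align}
\int_0^\infty\partial_bQ(a,0)\,da=\frac{\sqrt3}{4\pi}+\frac4{\sqrt6}\int_0^\infty p(a)\phi\Big(\frac a{\sqrt6}\Big)da=\frac{\sqrt3}{4\pi}+\frac{\sqrt3}{2\pi}=\frac{3\sqrt3}{4\pi},
\end{align}
which completes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:main}}
Let $s_j=s+jh$ for $0\le j\le M$, and write $Z_j,c_j,\zeta_j,V_j$ for the quantities of the front that starts at $s_j$. Let $x=N^{1/3}$, $w=w_s(N)$ and $\Gamma=\Gamma_s(N,N')$. Set $\tau_0=\infty$, and for $j\ge1$, let
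\begin{align}
\tau_j=\min\{k:Z_j(k)=Z_{j-1}(k)\},\qquad\theta_j=\min\{k:Z_j(k)-Z_{j-1}(k)\le x\}\le\tau_j.
\end{align}
In Steps 1--3, we exclude several events. We denote by $\mathcal G$ the event that none of them occurs.

\medskip\noindent{\em Step 1: The fronts follow Brownian motions.}
Attach the label $(j,k)$ to $\zeta_j(k)$ whenever $k\le\min\{\tau_j,2N\}$. This condition is known before the draw, and distinct labels go to distinct service times. By Lemma~\ref{le:skip} and F2, on an enlarged probability space, the $M+1$ labeled sequences are coupled with independent Brownian motions $B_j$, which we start at $s_j$. By (\ref{eq:crude2}) and Markov's inequality,
\begin{align}
\Pr\Big(\max_jV_j(2N)>x/40\Big)\le CMN^{3\epsilon-1/3}w.
\end{align}
We exclude this event and a negligible one. Then, (\ref{eq:V}) gives
\begin{align}
\big|Z_j(\lfloor t\rfloor)-\lfloor t\rfloor m-B_j(t)\big|\le x/20\qquad\text{for }0\le t\le\min\{\tau_j,2N\}.
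\label{eq:track}
\end{align}
Excluding further negligible events, we may assume that at most $N^{3/4}$ updates are generated in $(s_0,s_M]$, that the first $3N$ service times of each are regular, and that each sequence $\zeta_j(1),\dots,\zeta_j(2N)$ is regular.

\medskip\noindent{\em Step 2: At most one update from each cell $(s_{j-1},s_j]$ passes server $N$.}
Let $K=\lceil h^2\rceil$. By Lemma~\ref{le:few} with $K$ in place of $N$, outside a negligible event, at most $N^\epsilon$ updates of each cell pass server $K$. Fix $j$ and ranks $q<q'\le N^\epsilon$. Let $u$ and $v$ be the $q$th and $q'$th updates of cell $j$ that pass server $K$. By Lemma~\ref{le:skip}, the sequences $S_{u,k}$, $S_{v,k}$ and $\zeta_j(k)$ for $K<k\le N$, completed with extra copies where they are not drawn, are jointly i.i.d. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be their partial sums.

If $u$ and $v$ pass server $N$, then $P_u(k)<P_v(k)<Z_j(k)$ for all $k\le N$. By Step~1, $P_u(K)$, $P_v(K)$ and $s_j+\sum_{k\le K}\zeta_j(k)$ are within $O(hN^\epsilon)$ of each other, and $V_j(2N)\le h$. Hence, $\Sigma_1\le\Sigma_2+y$ and $\Sigma_2\le\Sigma_3+y$ for $N-K\ge N/2$ steps, where $y=ChN^\epsilon$. By F2 and F5, this has probability $O(N^{3\epsilon-3\gamma})$. We exclude these events for all $j,q,q'$, at a total probability of $O(N^{6\epsilon-2\gamma})$.

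\medskip\noindent{\em Step 3: The fronts merge in the Brownian order.}
Let $X_0=B_0$ and $t_0=\infty$. Let $X_j$ follow $B_j$ until the time $t_j$ at which it meets $X_{j-1}$, and follow $X_{j-1}$ afterwards. These are the coalescing motions of Lemma~\ref{le:BM}. Since $Mh\ge N^{1/2+\epsilon}$, we may exclude the negligible event that $X_0$ and $X_M$ meet by time $2N$.

For $r<j$, let $I_{rj}$ be the closed interval from the first time $B_j-B_r$ equals $2x$ to the first time it equals $-x$. Its length exceeds $N^{5/6}$ with probability at most $Cx/N^{5/12}=CN^{-1/12}$. It starts within $N^{5/6}$ of $N$, $N'$ or $2N$ with probability at most $CN^{-1/6}$, because a Brownian hitting time has density at most $C/t$.

Now consider two distinct pairs, with differences $D_1$ and $D_2$, and let $t'$ be the start of the first interval. The process $D_2$ is a multiple of $D_1$ plus an independent Brownian motion of variance at least $3\sigma^2/2$. Given $D_1$, the density of $D_2(t')$ is thus at most $C/\sqrt{t'}$. By the strong Markov property, $D_2$ visits $2x$ during $[t',t'+N^{5/6}]$ with probability at most
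\begin{align}
CN^{5/12}E\big[1/\sqrt{t'}\big]\le CN^{5/12}/h=CN^{\gamma-1/12}.
\end{align}
Therefore, after excluding an event of probability $O(M^4N^{\gamma-1/12})$, the intervals $I_{rj}$ are pairwise disjoint, and none contains $N$, $N'$ or $2N$. This completes the definition of $\mathcal G$. With our values of $\gamma$ and $\epsilon$,
\begin{align}
\Pr(\mathcal G^c)\le CN^{-3\gamma/2}w.
\label{eq:bad}
\end{align}

{\em We claim that on $\mathcal G$, for each $j\ge1$, either $\theta_j,\tau_j,t_j$ lie in a common interval $I_{rj}\subset[0,2N)$, or all three exceed $2N$.}

We use induction on $j$. Suppose $I_{rj}\subset[0,2N)$. By the induction hypothesis and disjointness, $\tau_r$ and $t_r$ are both before $I_{rj}$ or both after it. In the latter case, call $I_{rj}$ eligible. At the right end $t$ of an eligible interval, $B_j(t)=B_r(t)-x$. Since $Z_r\le Z_j$, (\ref{eq:track}) forces $\tau_j\le t$. Since $X_r\le X_j$, we also have $t_j\le t$.

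Conversely, suppose $\theta_j\le2N$, and let $r$ be the smallest index with $Z_r(\theta_j)=Z_{j-1}(\theta_j)$. Then $\tau_r>\theta_j$, so (\ref{eq:track}) applies to $r$ and $j$ up to time $\theta_j$. It shows that $B_j-B_r>-x$ on $[0,\theta_j]$, and $B_j-B_r<2x$ at $\theta_j$. Hence, $\theta_j\in I_{rj}$, and this interval is eligible. The same argument with $X$ in place of $Z$ shows that $t_j$ lies in an eligible interval if $t_j\le2N$. Thus, all three times lie in the earliest eligible interval if there is one, and exceed $2N$ otherwise. This proves the claim.

\medskip\noindent{\em Step 4: The handovers on $\mathcal G$.}
Some $t_j$ exceeds $2N$, so $Z_0(2N)<Z_M(2N)$ by the claim. Hence, all leaders of front $0$ up to server $2N$ are generated in $(s_0,s_M]$. Cell $j$ has an update that passes server $k$ if and only if $\tau_j>k$. By Step~2, when $\tau_j>N$, exactly one update of cell $j$ passes server $N$, and it is deleted at server $\tau_j$. By the claim, the $\tau_j$ in $(N,2N]$ are distinct. Therefore, front $0$ has exactly one handover in $(N,N']$ for each $j$ such that
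\begin{align}
N<\tau_j\le N'\quad\text{and}\quad\tau_i<\tau_j\text{ for }1\le i<j,
\label{eq:record}
\end{align}
and it has no others there. This handover occurs at server $\tau_j$, with victim $c_{j-1}(\tau_j-1)$ and successor $c_j(\tau_j-1)$. By the claim, (\ref{eq:record}) is equivalent to the $j$th event of Lemma~\ref{le:BM}. It is also equivalent to
\begin{align}
N<\theta_j\le N'\quad\text{and}\quad Z_0(\theta_j)=Z_{j-1}(\theta_j).
\label{eq:early}
\end{align}
Suppose (\ref{eq:early}) holds. By (\ref{eq:track}) and the continuity of $B_0$,
\begin{align}
Z_{j-1}(\theta_j)=Z_0(\theta_j)\le Z_0(\theta_j-1)+m+x/10\le Z_{j-1}(\theta_j-1)+m+x/10.
\end{align}
Since the gap $Z_j-Z_{j-1}$ exceeds $x$ at $\theta_j-1$ and $Z_j$ is increasing, we get
\begin{align}
x/2\le Z_j(\theta_j)-Z_{j-1}(\theta_j)\le x.
\label{eq:gap}
\end{align}
In particular, $\theta_j<\tau_j$. No other $\tau_i$ lies in $[\theta_j,\tau_j]$. Hence, the victim and the successor are $c_{j-1}(\theta_j)$ and $c_j(\theta_j)$.

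\medskip\noindent{\em Step 5: The slack of a handover.}
We now define an overshoot without conditioning on $\mathcal G$. Suppose (\ref{eq:early}) holds and $Z_{j-1}(\theta_j)<Z_j(\theta_j)$. Let $u=c_{j-1}(\theta_j)$, $v=c_j(\theta_j)$ and $t^*=P_v(\theta_j)$, and define
\begin{align}
D(k)=P_v(k-1)-P_u(k),\qquad k^*=\min\{k:P_u(k)>t^*\}>\theta_j.
\end{align}
The supposed event, as well as $\theta_j$, $u$ and $v$, is known at time $t^*$, just before $S_{v,\theta_j+1}$ is drawn. At that moment, no $S_{u,k}$ with $k>k^*$ and no $S_{v,k}$ with $k>\theta_j$ has been drawn. Reveal, in addition, the $S_{u,k}$ with $k\le k^*$ and the $S_{v,k}$ with $k<k^*$. Given all of this, $D$ continues from $k^*$ as a random walk with steps distributed as $S-S'$. Note that $D(k)\ge0$ for $\theta_j<k<k^*$.

Let $\mathcal E_j$ be the event that the above supposition holds and $D(k^*)\ge x/4$. On $\mathcal E_j$, let $-R_j$ be the first negative value of $D$ after $k^*$, and set $R_j=0$ otherwise. By F3,
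\begin{align}
E[R_j]=(\rho+O(1/x))\Pr(\mathcal E_j),\qquad E[R_j\one\{R_j>N^\epsilon\}]=O(N^{-1}).
\label{eq:over}
\end{align}

On $\mathcal G$, if (\ref{eq:early}) holds, then (\ref{eq:gap}) and regularity give $k^*-\theta_j=O(x)$ and $D(k^*)\ge x/2-O(N^\epsilon\sqrt x)\ge x/4$. Thus, on $\mathcal G$, the event $\mathcal E_j$ coincides with (\ref{eq:record}). The slack of the corresponding handover is $d=D(\tau_j)$. Since $u$ and $v$ pass server $\tau_j-1$, we have $D(k)\ge0$ for $k<\tau_j$. Hence, $d^-=R_j$ if $d<0$, and $d^-=0\le R_j$ otherwise. We conclude that
\begin{align}
\Gamma\ge\Gamma'\ \text{ on }\mathcal G,\qquad\text{where}\quad\Gamma'=\sum_{j=1}^M\one\{\mathcal E_j\}(m-R_j).
\label{eq:compare}
\end{align}
Equality holds if servers $N+1,\dots,N'$ are preemptive, because all slacks are then negative.

\medskip\noindent{\em Step 6: Expectations.}
By Lemma~\ref{le:BM}, Steps 4 and 5, and (\ref{eq:over}),
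\begin{align}
E[\Gamma']&=\kappa\ln(N'/N)+O\big(N^{-\gamma}+M/x+M\Pr(\mathcal G^c)\big),\\
E[|\Gamma'|\one\{\mathcal G^c\}]&\le M(m+N^\epsilon)\Pr(\mathcal G^c)+O(M/N).
\end{align}
By (\ref{eq:V}) and Lemma~\ref{le:crude},
\begin{align}
E[|\Gamma|\one\{\mathcal G^c\}]\le N^{3\epsilon}\Pr(\mathcal G^c)+CMN^{3\epsilon-1/3}w+CN^{-\delta}.
\end{align}
By (\ref{eq:bad}), $MN^\epsilon\Pr(\mathcal G^c)\le CN^{2\epsilon-\gamma/2}w$. Hence, every error term in the last three lines is $O(N^{-\delta}w)$. Together with (\ref{eq:compare}), this proves both parts of Proposition~\ref{pr:main}. \hfill$\blacksquare$

\section{Conclusions}
We studied long lines of identical bufferless servers under the assumptions in (\ref{eq:assume}). For preemption in service and for the best causal policy without storage or retransmission, we found every term of the average age that grows with the length of the line, and showed that these terms coincide. Dropping is worse by at least a constant times $\sqrt n$ for large $n$. Almost all the benefit of a careful admission rule can be obtained at a fixed number of servers next to the source. We did not evaluate the constants $C^{\rm P}$ and $C^*$, which can depend on the arrival process. Service times with some infinite moment, non-identical servers and servers with buffers are not covered by our results.

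\end{document}
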